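# Convergence rates of expected improvement at every function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expected improvement is a standard method for minimizing an expensive function from noiseless evaluations. With a fixed Gaussian-process prior of smoothness $\nu$ in $d$ dimensions, it is now known to attain the minimax rate $n^{-\nu/d}$ over balls of the associated reproducing-kernel Hilbert space (RKHS). We describe its behaviour on each individual function in that space.

We bound, above and below, the number of steps needed to bring the expected improvement under a given tolerance. The bounds depend on the sublevel sets of the function, and agree up to one logarithm. For interior minima and $\nu<3$, $\nu\ne2$, we find the exact order. It follows that the unmodified algorithm is simultaneously minimax over a scale of growth classes. On functions with quadratic growth, its loss for $\nu>2$ is $\exp(-\Theta(n^{2\nu/d}))$.

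The bounds for individual functions persist when the prior variance is estimated as proposed by Bull (2011). The worst-case loss of that procedure, however, is of exact order $(\log n)^{-1/2}$.

## 1 Introduction

Let $f$ be a real function on a compact set $X\subset\mathbb R^d$, which can be evaluated exactly, but only at great cost. Expected improvement (Močkus, 1974; Jones et al., 1998) searches for its minimum by placing a Gaussian-process prior on $f$. Each evaluation is made where the best value so far is expected to fall the most, and the search usually stops once this expected fall is small.

Vazquez and Bect (2010) proved that, with a fixed prior of smoothness $\nu<\infty$, the method converges on every $f$ in the RKHS. Bull (2011, Theorem 2) obtained the rate $n^{-\min(\nu,1)/d}$, up to logarithms, and showed that the minimax rate over RKHS balls is $n^{-\nu/d}$. Vazquez and Petit (2026, Theorem 6.3) proved that expected improvement attains the minimax rate. Iwazaki (2025) gave nearly optimal bounds for upper-confidence-bound methods.

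The minimax rate is set by almost constant functions, and interpolation on a grid also attains it. It therefore cannot show what is gained by adapting the design to the data, a difficulty raised by Bull (2011, §4).

In Lipschitz optimization, the remedy is to bound the cost at each function through its sublevel sets (Hansen et al., 1991; Munos, 2011; Bachoc et al., 2021). For Gaussian processes, de Freitas et al. (2012) obtained nearly exponential rates at quadratic optima, using a branch-and-bound algorithm.

For expected improvement, the closest work is by Liu (2027, Theorem 2), extending an example of Wang et al. (2026). Liu counts the evaluations near an optimum at which $f$ grows like a power $\kappa<\nu$, and deduces that cumulative regret is linear. For $\kappa>1$, that result assumes the initial design contains the optimum, so it gives no rate of convergence.

We give two-sided bounds on the running time of expected improvement, for every $f$ in the RKHS and every initial design. The upper bound contains the minimax rate as its worst case. The bounds differ by at most one logarithm, which we remove for interior minima and a range of $\nu$ including the usual values $\frac12,\frac32,\frac52$.

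For functions with quadratic growth, the known rate $n^{-3/(2d)}$ at $\nu=\frac32$ then improves to $n^{-6/d}$. At $\nu=\frac52$, the rate $n^{-5/(2d)}$ improves to $\exp(-cn^{5/d})$. Both new exponents are sharp. We also treat estimated parameters, and show that at each $f$, no reliable strategy stops sooner by more than logarithmic factors.

We write $c,C$ for positive constants which may change between occurrences, and $A\asymp B$ or $A=\Theta(B)$ when $cB\le A\le CB$. Section 2 defines the strategies, and Section 3 states the results. Section 4 discusses what remains open, and Appendix A contains the proofs.

## 2 Expected Improvement

Let $X$ be compact with non-empty interior; after rescaling, $X\subset[0,1)^d$. A strategy chooses points $x_n\in X$, observes $z_n=f(x_n)$, and reports points $x_n^*\in X$. Its choices may depend on past observations and on independent randomness. Set
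$$\Delta(x)=f(x)-\min_X f,\qquad r_n=\Delta(x_n^*),\qquad z_n^*=\min_{i\le n}z_i,\qquad X_n=\{x_1,\dots,x_n\}.$$
The loss of a strategy $u$ over a class $\mathcal F$ is $L_n(u,\mathcal F)=\sup_{f\in\mathcal F}\mathbb E_f^u\, r_n$.

### 2.1 Gaussian Process Models

We use the model of Bull (2011). The prior $\pi$ has a constant mean, itself given a flat prior. Its covariance is $\sigma^2K_\theta(x-y)$, where $\sigma>0$ and $K_\theta(t)=K(t_1/\theta_1,\dots,t_d/\theta_d)$.

**Assumption 1.** $K$ is real, symmetric, continuous and integrable, with $K(0)=1$. For some $0<\nu<\infty$, its Fourier transform satisfies $\widehat K(\xi)\asymp(1+|\xi|^2)^{-\nu-d/2}$.

This covers the Matérn kernels, and every kernel of finite smoothness allowed by Bull. Given $n\ge1$ observations, $f(x)$ is Gaussian, with mean $\hat f_n(x)$ and standard deviation $v_n(x)=\sigma s_n(x)$.

### 2.2 Expected Improvement Strategies

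Let $\tau(t)=t\Phi(t)+\varphi(t)$, where $\Phi$ and $\varphi$ are the standard normal distribution and density. The posterior expectation of $(z_n^*-f(x))^+$ is
$$EI_n(x)=v_n(x)\,\tau\!\left(\frac{z_n^*-\hat f_n(x)}{v_n(x)}\right),$$
read as $(z_n^*-\hat f_n(x))^+$ when $v_n(x)=0$.

**Definition 1.** An $EI(\pi)$ strategy starts from $k\ge1$ points chosen independently of $f$. For $n\ge k$, it takes any maximizer of $EI_n$ as $x_{n+1}$. It reports a best observed point.

We write
$$\eta_n=\max_X EI_n,\qquad N(\varepsilon)=\min\{n\ge k:\eta_n\le\varepsilon\}.$$
Thus $N(\varepsilon)$ is the running time at tolerance $\varepsilon$.

## 3 Convergence Rates

### 3.1 Reproducing-Kernel Hilbert Spaces

Let $H$ be the RKHS of $K_\theta$ on $\mathbb R^d$, with norm $\|g\|^2=\int|\widehat g|^2/\widehat K_\theta$, and let $k_x=K_\theta(\cdot-x)$. The space $H$ is equivalent to the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$. It therefore embeds continuously in the Hölder space $C^\alpha$, for every non-integer $0<\alpha\le\nu$.

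The restrictions of its members to $X$ form $\mathcal H_\theta(X)$. We identify each restriction with its extension of least norm, and write $\mathcal B_R$ for the ball of radius $R$.

We use the following facts (Bull, 2011, §2.2 and Lemma 6). Among interpolants of the data which are a constant plus some $g\in H$, $\hat f_n$ minimizes $\|g\|$. The minimum $\hat R_n(\theta)$ is non-decreasing in $n$, and at most $\|f\|$. Moreover,
$$|f(x)-\hat f_n(x)|\le\|f\|\,s_n(x),\qquad s_n(x)=\min_{\sum\alpha_i=1}\Big\|k_x-\sum_{i\le n}\alpha_ik_{x_i}\Big\|.\tag{1}$$

### 3.2 Fixed Parameters

A dyadic cube of level $j\ge0$ is one of the half-open cubes of side $h_j=2^{-j}$ partitioning $[0,1)^d$. Given $0<\varepsilon\le1$, let $J$ be the last level with $h_J^\nu\ge\varepsilon$. For $0\le j\le J$, set
$$\beta_j=\sqrt{1+\log(h_j^\nu/\varepsilon)}\asymp\sqrt{1+J-j},\qquad \ell=\beta_0^2=\log(e/\varepsilon).$$
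Define the decreasing sets
$$S_0=X,\qquad S_j=\{x\in X:\Delta(x)\le\beta_jh_j^\nu\}\quad(1\le j\le J),$$
and let $T_j$ be the number of dyadic cubes of level $j$ meeting $S_j$.

**Theorem 1.** *There are constants $c,C>0$, depending only on $X,K,\theta,\sigma,k$ and $R$, such that for every $f\in\mathcal B_R$, every run of $EI(\pi)$, and every $0<\varepsilon\le1$,*
$$c\max_{j\le J}T_j\ \le\ N(\varepsilon)\ \le\ C\sum_{j\le J}T_j,$$
*and $r_n\le C\varepsilon$ for all $n\ge N(\varepsilon)$.*

The trivial bound $T_j\le h_j^{-d}$ gives $L_n(EI(\pi),\mathcal B_R)=O(n^{-\nu/d})$. More generally, suppose that for $h\le1$, the set $\{\Delta\le h^\nu\}$ is covered by $O(h^{-d'})$ cubes of side $h$, where $d'>0$. Then $T_j\le C\beta_j^{d/\nu}h_j^{-d'}$, so $r_n=O(n^{-\nu/d'})$.

The two sides of Theorem 1 differ by a factor $O(\ell)$. When $\nu>2$, closing this gap requires us to discard cubes on which $f$ is strongly convex, since the algorithm passes through these very quickly. For $2<\nu<3$, let $\lambda(x)$ be the positive part of the least eigenvalue of $\nabla^2f(x)$. Set
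$$S_0^\flat=X,\qquad S_j^\flat=\{x\in S_j:\lambda(x)\le\beta_jh_j^{\nu-2}\}\quad(1\le j\le J),$$
and let $T_j^\flat$ count the cubes of level $j$ meeting $S_j^\flat$.

**Theorem 2.** *Let $f\in\mathcal H_\theta(X)$ have no global minimizer on the boundary of $X$. The following hold for small $\varepsilon$, with constants depending on $f$ but not on the run of $EI(\pi)$.*

1. *If $\nu<2$, then*
$$N(\varepsilon)\asymp\sum_{j\le J}T_j\asymp\int_X\left(\frac{\sqrt{\log(e+\Delta(x)/\varepsilon)}}{\Delta(x)+\varepsilon}\right)^{d/\nu}dx.$$
2. *If $2<\nu<3$, then $N(\varepsilon)\asymp\sum_{j\le J}T_j^\flat$.*

These lower bounds concern running time, since the loss at a single function may vanish by luck. Over classes of functions, we can also bound the loss below. For $a,\kappa>0$, let $\mathcal G_\kappa$ contain those $f\in\mathcal B_R$ having a minimizer $x^*$ with $\Delta(x)\ge a|x-x^*|^\kappa$ on $X$.

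**Theorem 3.** *For any $R,a>0$,*
$$L_n(EI(\pi),\mathcal G_\kappa)\le C\begin{cases}n^{-\nu\kappa/(d(\kappa-\nu))},&\kappa>\nu,\\ \exp(-cn^{2\nu/(2\nu+d)}),&\kappa=\nu,\\ \exp(-cn^{2\nu/d}),&\kappa<\nu.\end{cases}$$
*If $a$ is small enough, given $R$ and $\kappa$, then for large $n$:*

1. *when $\kappa>\nu$, every strategy $u$ has $L_n(u,\mathcal G_\kappa)\ge cn^{-\nu\kappa/(d(\kappa-\nu))}$;*
2. *$L_n(EI(\pi),\mathcal G_2)$ is $\exp(-\Theta(n^{4/(4+d)}))$ if $\nu=2$, and $\exp(-\Theta(n^{2\nu/d}))$ if $\nu>2$.*

A single strategy is thus minimax for all $\kappa>\nu$, without knowing $\kappa$, $a$ or $R$. When $\kappa<\nu$, the rate is instead governed by continued exploration of the whole domain.

**Corollary 1.** *If $f\in\mathcal G_\kappa$ with $\kappa<\nu$, every run of $EI(\pi)$ satisfies $\sup_{x\in X}\operatorname{dist}(x,X_n)=O(n^{-1/d})$ and $\sum_{i\le n}\Delta(x_i)=\Theta(n)$.*

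In our model, then, the linear cumulative regret found by Liu (2027) occurs from every initial design.

### 3.3 Estimated Parameters

Bull (2011) showed that maximum likelihood estimates of $\sigma$ can prevent convergence, and proposed the following alternative. We make a particular choice in the degenerate case, where he requires only a dense design.

**Definition 2.** An $EI(\tilde\pi)$ strategy follows Definition 1, using at time $n$ any length-scales $\hat\theta_n$ from a fixed compact subset of $(0,\infty)^d$, and the scale $\hat\sigma_n=\hat R_n(\hat\theta_n)$. While all observations are equal, it chooses $x_{n+1}$ to maximize $s_n$.

Bull's Theorem 4 gives polynomial rates for this strategy at each fixed $f$, but no bound uniform over a ball.

**Theorem 4.** *The strategy $EI(\tilde\pi)$ has the following properties.*

1. *For every continuous $f$, $r_n\to0$.*
2. *Let $f\in\mathcal H_\theta(X)$ be non-constant, and let $k'\ge k$ be the first time at which the observations are not all equal. Then $k'<\infty$, and Theorems 1 and 2 hold with $k'$ in place of $k$. If $f\in\mathcal G_\kappa$, then $r_n$ obeys the upper bounds of Theorem 3. The constants may now depend on $f$ and $x_1,\dots,x_{k'}$.*
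3. *For every $R>0$, $L_n(EI(\tilde\pi),\mathcal B_R)=\Theta((\log n)^{-1/2})$.*

### 3.4 Near-Optimal Rates

Finally, we compare $EI(\pi)$ with a competitor which may be tailored to $f$, but must remain reliable on other functions.

**Theorem 5.** *Let a strategy $u$ stop after a random number $N'$ of evaluations. Suppose that, on each function in $\mathcal B_{2R}$, it stops and reports a point of loss at most $\varepsilon$ with probability at least $\frac12$. Then for every $f\in\mathcal B_R$, every run of $EI(\pi)$ on $f$ satisfies*
$$N(\varepsilon)\le C\ell^{1+d/(2\nu)}\,(1+\mathbb E_f^uN'),$$
*where $C$ depends only on the quantities listed in Theorem 1.*

## 4 Conclusions

Expected improvement refines its design to spacing $h$ roughly where $f$ lies within $h^\nu\sqrt{1+\log(h^\nu/\varepsilon)}$ of its minimum. This accounts for its advantage over fixed designs. The square root comes from the Gaussian tail, and explains why the method keeps exploring after locating a sharp minimum. Ryzhov (2016) studied related allocation effects for finitely many noisy alternatives.

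We have not determined the exact order at every function when $\nu=2$, when $\nu\ge3$, or when a minimizer lies on the boundary. In those cases a factor $\log(1/\varepsilon)$ may remain. Our results also assume finite smoothness and exact maximization of $EI_n$, and we have not tried to control the constants.

## Appendix A. Proofs

Throughout, $\psi:\mathbb R^d\to[0,1]$ is smooth, supported in the open unit ball, and equal to 1 for $|x|\le\frac12$. Let $D$ be the dimension of the space of polynomials of degree at most $\lfloor\nu\rfloor$.

### A.1 Reproducing-Kernel Hilbert Spaces

We begin with two standard estimates.

**Lemma 1.** *Let $g\in H$.*

1. *For $0<h\le1$ and $y\in\mathbb R^d$, $\|h^\nu g((\cdot-y)/h)\|\le C\|g\|$.*
2. *On any ball of radius $h$, $g$ is uniformly within $Ch^\nu\|g\|$ of a polynomial of degree at most $\lfloor\nu\rfloor$.*

*Proof.* After a change of variables, the squared norm in part 1 is at most $C\int|\widehat g(\xi)|^2(h^2+|\xi|^2)^{\nu+d/2}d\xi\le C\|g\|^2$.

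For part 2, split $\widehat g$ at $|\xi|=1/h$, and apply Cauchy–Schwarz with $\widehat K_\theta(\xi)\le C|\xi|^{-2\nu-d}$. The high-frequency part of $g$ is bounded by $Ch^\nu\|g\|$. The derivatives of order $q=\lfloor\nu\rfloor+1$ of the low-frequency part are bounded by $Ch^{\nu-q}\|g\|$, so we may take its Taylor polynomial. ∎

For finite $Y\subset X$, let $p(x\mid Y)$ be the distance in $H$ from $k_x$ to the span of $\{k_y:y\in Y\}$. Equivalently,
$$p(x\mid Y)=\sup\{g(x):\|g\|\le1,\ g|_Y=0\}.$$
This is at most 1, and decreases as $Y$ grows. Write $p_n(x)=p(x\mid X_n)$.

**Lemma 2.** *Let $x\in X$, and let $Y\subset X$ be finite and non-empty.*

1. *For $n\ge1$, $p_n(x)\le s_n(x)\le Cp_n(x)$.*
2. *$p(x\mid Y)\ge c\operatorname{dist}(x,Y)^\nu$.*
3. *If $Y$ lies in a ball of radius $h$, it has a subset $Y'$ of at most $D$ points with $p(y\mid Y')\le Ch^\nu$ for all $y\in Y$.*

*Proof.* The first inequality follows from (1). For the second, take coefficients $\alpha_i$ attaining $p_n(x)$, and $\chi\in H$ equal to 1 on $X$. Pairing with $\chi$ gives $|1-\sum\alpha_i|\le\|\chi\|p_n(x)$. Add this deficit to $\alpha_1$, and use (1).

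Part 2 follows by applying Lemma 1 to $\psi((\cdot-x)/h)$, with $h=\operatorname{dist}(x,Y)/\sqrt d$.

For part 3, regard the points of $Y$ as evaluation functionals on polynomials of degree at most $\lfloor\nu\rfloor$. As in the construction of Fekete points, choose among them a basis $Y'$ of their span with largest absolute determinant. By Cramer's rule, each $y\in Y$ is a combination of $Y'$ with coefficients $|\alpha_{y'}|\le1$. Lemma 1 then gives $|g(y)-\sum\alpha_{y'}g(y')|\le C(1+D)h^\nu\|g\|$ for all $g\in H$. ∎

Let $V(Y)$ be the square root of the Gram determinant of $(k_y)_{y\in Y}$. By Gram–Schmidt, for every ordering of $Y$,
$$V(Y)=\prod_i p(y_i\mid y_1,\dots,y_{i-1}).\tag{2}$$
Such products are central to the analysis of greedy approximation (DeVore et al., 2013; Wenzel et al., 2023). Liu (2027) also counts evaluations using local polynomials on dyadic cubes. The next lemma applies to arbitrary sequences, and allows each point its own scale.

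**Lemma 3.** *Let $b>0$. Suppose $y_1,\dots,y_M\in X$ and levels $m_i\ge0$ satisfy $p(y_i\mid y_1,\dots,y_{i-1})\ge bh_{m_i}^\nu$. Let $\mathcal T$ consist of the dyadic cubes which, for some $i$, contain $y_i$ and have level at most $m_i$. Then $M\le C|\mathcal T|$, where $C$ depends on $b$.*

*Proof.* The points are distinct. Call their set $Y$, and put $Y_j=Y$ at all levels fine enough to separate them. Working towards level 0, obtain $Y_j\subset Y_{j+1}$ by applying Lemma 2(3) within each cube of level $j$. Then each such cube holds at most $D$ points of $Y_j$, and $p(y\mid Y_j)\le Ch_j^\nu$ for $y\in Y_{j+1}$.

Let $l_i$ be the least $j\ge0$ with $y_i\in Y_j$. Evaluating (2) first in the given order, and then in order of increasing $l_i$, we find
$$\prod_i bh_{m_i}^\nu\le V(Y)\le\prod_i Ch_{l_i}^\nu.$$
Hence $\sum_i(m_i+\mu-l_i)\ge0$ for a constant integer $\mu\ge0$, and
$$M\le\sum_i(m_i+\mu+1-l_i)\le\#\{(i,j):l_i\le j\le m_i+\mu\}.$$
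Send each such pair to the cube of level $(j-\mu)^+$ containing $y_i$, which belongs to $\mathcal T$. A given cube arises from at most $\mu+1$ values of $j$. For each of these, it arises from at most $2^{\mu d}D$ indices $i$, since $y_i\in Y_j$. ∎

### A.2 Fixed Parameters

By (1) and Lemma 2, there are constants such that on $X$, for $n\ge k$,
$$|f-\hat f_n|\le Bv_n,\qquad cp_n\le v_n\le Cp_n.\tag{3}$$
We will use no other property of the posterior in this section.

The function $\tau$ is increasing, with $t^+\le\tau(t)\le t^++1$. For $t\ge0$, the formula $\tau(-t)=\int_0^\infty s\varphi(t+s)\,ds$ gives $\frac16e^{-t^2}\le\tau(-t)\le e^{-t^2/2}$. Writing $v=v_n(x)$, we deduce from (3) that
$$z_n^*-f(x)-Cp_n(x)\le EI_n(x)\le(z_n^*-f(x))^++Cp_n(x),\tag{4}$$
$$EI_n(x)\ge\tfrac16v\exp\big(-2B^2-2\Delta(x)^2/v^2\big)\quad\text{if }v>0,\tag{5}$$
$$f(x)-z_n^*\le v\Big(B+\sqrt{2\log^+(v/\varepsilon)}\Big)\quad\text{if }EI_n(x)>\varepsilon.\tag{6}$$
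Inequality (4) is from Bull (2011, Lemma 8), and a bound like (6) is used by Nguyen et al. (2017).

We first describe the design when expected improvement is small.

**Lemma 4.** *Let $n\ge k$, $\eta>0$ and $\eta_n\le\eta\le w$. If $x\in X$ has $\Delta(x)\le w\sqrt{1+\log(w/\eta)}$, then $p_n(x)\le Cw$. In particular,*
$$p_n\le C(\eta_n+\Delta),\qquad r_n\le C\eta_n.$$

*Proof.* Write $v_n(x)=Aw$. If $A\ge2$, then (5) gives
$$\log A+\log(w/\eta)\le\log6+2B^2+\tfrac12\big(1+\log(w/\eta)\big),$$
so $A\le C$. For the second claim, take $w=\eta+\Delta(x)$ and let $\eta\downarrow\eta_n$. The last claim follows by applying the second, and (4), at a minimizer. ∎

Whenever $N=N(\varepsilon)$ is finite, Lemmas 2 and 4 show that, for $x\in X$, $j\le J$ and $A\ge1$,
$$\Delta(x)\le A\beta_jh_j^\nu\quad\Longrightarrow\quad\operatorname{dist}(x,X_N)\le C_1A^{1/\nu}h_j.\tag{7}$$

A single step can have large expected improvement but little uncertainty. We next show that two consecutive steps cannot both do so.

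**Lemma 5.** *Let $n\ge k$ and $\eta_n,\eta_{n+1}>\varepsilon$. There are $y\in\{x_{n+1},x_{n+2}\}$ and $0\le m\le J$ such that*
$$y\in S_m,\qquad p_n(y)\ge ch_m^\nu,\qquad p_{n+2}\le C(h_m^\nu+\Delta).$$

*Proof.* Let $y=x_i$ be whichever of the two points has larger $p_n$, and set $u=p_n(y)$. By (4), and the choice of $x_{n+1}$,
$$z_n^*-z_{n+2}-Cu\le EI_n(x_{n+2})\le EI_n(x_{n+1})\le z_n^*-z_{n+1}^*+Cu.$$
Thus $z_{n+1}^*-z_{n+2}\le Cu$. Applying (4) at time $n+1$ gives $\varepsilon<\eta_{n+1}\le Cu$, so $r_i\le r_{n+1}\le Cu$ by Lemma 4.

Now $\Delta(y)=r_i+(z_i-z_{i-1}^*)^+$, and $v_{i-1}(y)\le Cu$. By (6), for a large constant $C'$, the number $U=C'u$ satisfies
$$U\ge\eta_{n+1}>\varepsilon,\qquad\Delta(y)\le U\sqrt{1+\log(U/\varepsilon)}.$$
If $U>1$, the claims hold with $m=0$. Otherwise, take the largest $m$ with $h_m^\nu\ge U$. Then $m\le J$, $y\in S_m$ and $h_m^\nu<2^\nu C'u$. The final claim follows from Lemma 4 at time $n+1$. ∎

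*Proof of Theorem 1.* Apply Lemma 5 at the times $n=k,k+2,\dots$ with $n+1<N(\varepsilon)$. We call the resulting $y_i$ the *selected points*, and $m_i$ their levels.

Earlier selected points belong to $X_n$, so every finite subsequence satisfies the hypothesis of Lemma 3. As the $S_j$ decrease, each cube of level $j$ in $\mathcal T$ meets $S_j$. The number $M$ of selected points is therefore at most $C\sum T_j$. Since $N(\varepsilon)\le k+2M+1$ and $T_0=1$, the upper bound follows.

For $j\ge1$, (7) shows that each cube counted by $T_j$ lies within $C_1h_j$ of a point of $X_N$. One point serves boundedly many cubes of that level, so $T_j\le CN(\varepsilon)$. The bound on $r_n$ follows from Lemma 4, as $r_n$ is non-increasing. ∎

We record one consequence. On $\mathcal B_R$, both $\Delta$ and, when defined, $\lambda$ are bounded by a constant $C_R$. For small $\varepsilon$, take the last $j$ with $\beta_0h_j^\nu\ge2C_R$. Then $j=O(\log\ell)$, so $j\le J$ and $\beta_j\ge\beta_0/2$. At this level,
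$$h_j\asymp\ell^{-1/(2\nu)},\qquad S_j=X,\qquad\text{and so}\quad N(\varepsilon)\ge cT_j\ge c\ell^{d/(2\nu)}.\tag{8}$$
When $2<\nu<3$, we likewise have $S_j^\flat=X$.

Theorem 2 requires two further lemmas. The first shows that few selected points can converge rapidly on one location.

**Lemma 6.** *Given $\gamma>1$ and $A>0$, there are constants $\mu_0\ge1$ and $C$ as follows. For any $\omega\in\mathbb R^d$ and $0\le j\le J$, at most $C\log(2+J-j)$ selected points satisfy*
$$m_i\ge j+\mu_0,\qquad|y_i-\omega|\le Ah_j2^{-\gamma(m_i-j)}.$$

*Proof.* Let $q=(1+\gamma)/2$. For $\mu\ge\mu_0$, consider those of the points with $\mu\le m_i-j<q\mu$, and suppose there are $M+1>D$ of them. Let $Z$ be the design just after the pair of steps containing the first, and let $Y$ be the other $M$ points.

By Lemma 5, $p(y\mid Z)\le C\beta_jh_j^\nu$ for $y\in Y$. Evaluate $V(Z\cup Y)/V(Z)$ by (2), first in chronological order, and then beginning with $D$ points which include the subset from Lemma 2(3). This gives
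$$\big(ch_j^\nu2^{-q\mu\nu}\big)^M\le\big(C\beta_jh_j^\nu\big)^D\big(Ch_j^\nu2^{-\gamma\mu\nu}\big)^{M-D}.$$
The powers of $h_j$ cancel, leaving
$$M\big((\gamma-q)\nu\mu-C\big)\le D(\gamma\nu\mu+\log_2\beta_j).$$
For $\mu_0$ large, we obtain $M+1\le C(1+\mu^{-1}\log\beta_j)$. Now sum over $\mu=\mu_0,q\mu_0,q^2\mu_0,\dots$ up to $J-j$, using $\beta_j^2\le C(1+J-j)$. ∎

The second lemma lets us add lower bounds across levels. It is a standard kind of count, based on the farthest-point ordering of Gonzalez (1985).

**Lemma 7.** *Let $Y$ be finite, and $A>0$. Consider the dyadic cubes $Q$, of any side $h$, for which two points of $Y$ lie within $Ah$ of $Q$ and at least $h$ apart. There are at most $C|Y|$ such cubes, where $C$ depends only on $A$ and $d$.*

*Proof.* Order $Y$ by repeatedly taking a point farthest from those already taken. Let $t(y)$ be the distance from $y$ to its predecessors, infinite for the first point. Every point of $Y$ is within $h/4$ of some $y$ with $t(y)\ge h/4$.

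Given $Q$, replace its two points by such neighbours, which must be distinct. The later one lies within $Ch$ of $Q$, and has $h/4\le t(y)\le Ch$. A given $y$ satisfies these conditions for boundedly many cubes. ∎

*Proof of Theorem 2.* If $\nu<2$, set $\lambda=0$, so that $S_j^\flat=S_j$. Choose $\delta_0>0$ so that $W=\{x\in X:\Delta(x)\le\delta_0\}$ has positive distance from the complement of $X$.

Let $j_*$ be the first level with $\beta_0h_{j_*}^\nu\le\delta_0$. Then $j_*\to\infty$ as $\varepsilon\to0$, and $S_j\subset W$ for $j\ge j_*$. There are $O(\ell^{d/(2\nu)})$ cubes of level at most $j_*$. By (8), this is both $O(N(\varepsilon))$ and $O(\sum T_j^\flat)$.

*Lower bound.* For each $x$, there is a unit vector $\xi$ with
$$f(x+t\xi)+f(x-t\xi)-2f(x)\le\lambda(x)t^2+C_2t^\nu\qquad(t>0).\tag{9}$$
If $\nu<2$, this holds for every $\xi$, by Lemma 1(2). If $\nu>2$, take an eigenvector for the least eigenvalue, and use the $(\nu-2)$-Hölder continuity of the Hessian.

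For $A\ge1$, set $A'=2$ if $\nu<2$, and $A'=2+A^2$ otherwise. In both cases $A'^{1/\nu}=o(A)$, so we may fix $A$ with $A\ge2C_1A'^{1/\nu}+1$.

Suppose $j\ge j_*$, $\beta_j\ge C_2A^\nu$ and $x\in S_j^\flat$. For small $\varepsilon$, both points $x\pm Ah_j\xi$ lie in $X$. By (9), one of them, $x'$, has $\Delta(x')\le A'\beta_jh_j^\nu$. Applying (7) at $x$ and $x'$, we find two points of $X_N$ within $Ch_j$ of $x$, and at least $h_j$ apart.

By Lemma 7, the sum of $T_j^\flat$ over these levels is $O(N(\varepsilon))$. Only boundedly many levels have $\beta_j<C_2A^\nu$, and Theorem 1 bounds each of those. Thus $\sum T_j^\flat\le CN(\varepsilon)$.

*The integral, for $\nu<2$.* Theorem 1 now gives $N(\varepsilon)\asymp\sum T_j$. Writing $|S_j|$ for Lebesgue measure, we have $T_j\ge h_j^{-d}|S_j|$.

Conversely, let $j\ge j_*$, $x\in S_j$, and let $x'$ lie in the same cube of level $j$. Both $x'$ and $2x-x'$ lie in $X$, so (9) gives $\Delta(x')\le2\Delta(x)+Ch_j^\nu$. The cube therefore lies in $S_{j-\mu}$, for a constant $\mu$. Using (8) for the coarser levels, we obtain
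$$\sum_jT_j\asymp\sum_jh_j^{-d}|S_j|\asymp\int_Xh_{j(x)}^{-d}\,dx,$$
where $j(x)$ is the last level with $x\in S_j$. At that level, $\Delta(x)+\varepsilon\asymp\beta_jh_j^\nu=\varepsilon\beta_je^{\beta_j^2-1}$. Hence $\beta_j^2\asymp\log(e+\Delta(x)/\varepsilon)$, which gives the stated integrand.

*Upper bound, for $2<\nu<3$.* The function $\lambda$ is bounded and $(\nu-2)$-Hölder. We may therefore fix $\delta>0$ with the following property. For $x\in W$ with $\lambda(x)>0$, the radius $\rho(x)=\delta\lambda(x)^{1/(\nu-2)}$ is at most 1, the closed ball $B_x$ of that radius about $x$ lies in $X$, and $\lambda(x)/2\le\lambda\le2\lambda(x)$ on $B_x$.

Fix a large integer $\mu$. Call a selected point $y$ of level $m$ *ordinary* if $m<j_*+\mu$ or $y\in S_{m-\mu}^\flat$. Apply Lemma 3 to the ordinary points. Each cube in $\mathcal T$ either has level below $j_*+\mu$, or is $\mu$ levels inside a cube counted by some $T_j^\flat$. There are thus $O(\sum T_j^\flat)$ ordinary points.

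Any other selected point $y$ lies in $W$, and satisfies
$$\lambda(y)>\beta_{m-\mu}h_{m-\mu}^{\nu-2}.\tag{10}$$
Let $\omega$ minimize $f$ on $B_y$. Strong convexity gives
$$0\le\Delta\big(\tfrac12(y+\omega)\big)\le\Delta(y)-\tfrac1{16}\lambda(y)|y-\omega|^2,$$
so
$$|y-\omega|^2\le16\beta_mh_m^\nu/\lambda(y)\le16h_m^2.\tag{11}$$
By (10), $\rho(y)\ge\delta2^\mu h_m>4h_m$ for large $\mu$. Hence $\omega$ is a critical point of $f$. Also $\omega\in S_m$, and $\lambda(y)/2\le\lambda(\omega)\le2\lambda(y)$. We assign $y$ to $\omega$.

Let $j=j(\omega)$ be the first level with $\lambda(\omega)>\beta_jh_j^{\nu-2}$. By (10), $j\le m-\mu+\lceil1/(\nu-2)\rceil\le m-\mu/2$ for large $\mu$. From (11),
$$|y-\omega|^2\le32h_j^2\,2^{-\nu(m-j)}.$$
Apply Lemma 6 with $\gamma=\nu/2$ and $A=6$, taking $\mu\ge2\mu_0$. It shows that at most $C\log(2+J-j)$ points are assigned to $\omega$.

To account for these points, consider the cubes containing $\omega$ whose levels $l<j$ satisfy $\sqrt d\,h_l\le\rho(\omega)$. We have
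$$\delta\beta_j^{1/(\nu-2)}h_j<\rho(\omega)\le1,\qquad\beta_j^2\asymp1+J-j\ge\mu/2.$$
For large $\mu$, there are thus at least $c\log(2+J-j)$ such cubes. Each is counted by $T_l^\flat$, since $\omega\in S_l^\flat$ by the minimality of $j$. Each also lies in $B_\omega$, where $f$ is strictly convex, so contains no other critical point.

Different $\omega$ therefore use different cubes, and the remaining selected points also number $O(\sum T_j^\flat)$. We conclude as in Theorem 1. ∎

*Proof of Theorem 3.* For $f\in\mathcal G_\kappa$ and $j\ge1$, $S_j$ lies within $(\beta_jh_j^\nu/a)^{1/\kappa}$ of $x^*$. Hence
$$T_j\le C\min\big(h_j^{-d},\ 1+(\beta_jh_j^{\nu-\kappa})^{d/\kappa}\big).\tag{12}$$
Summing, Theorem 1 gives $N(\varepsilon)\le C\varepsilon^{-d(\kappa-\nu)/(\nu\kappa)}$ when $\kappa>\nu$, and $N(\varepsilon)\le C\ell^{1+d/(2\nu)}$ when $\kappa=\nu$.

When $\kappa<\nu$, take $\varepsilon$ small, and let $j=O(\log\ell)$ be the first level with $\beta_0h_j^{\nu-\kappa}\le1$. A selected point of level $m>j$ lies within $a^{-1/\kappa}h_j2^{-(\nu/\kappa)(m-j)}$ of $x^*$. By Lemma 6, only $O(\log\ell)$ have $m\ge j+\mu_0$.

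By Lemma 3, the others number at most $C\sum_{l<j+\mu_0}T_l$. Use the first bound in (12) when $\beta_0h_l^\nu\ge1$, and the second otherwise. The sum is then $O(\beta_0^{d/\nu}+\log\ell)$, so $N(\varepsilon)\le C\ell^{d/(2\nu)}$. Inverting these three bounds proves the upper bounds on the loss.

*Part 1.* We hide a bump, as in Bull's Theorem 1, while preserving the growth condition. First note that $|v|^\kappa\psi(v)$ lies in $H$. Indeed, it equals $\sum_{j\ge0}2^{-j\kappa}g(2^jv)$ for the smooth function $g(v)=|v|^\kappa(\psi(v)-\psi(2v))$, and this series converges in $H$ by Lemma 1.

Fix an interior point $x_\circ$ of $X$. Then $f_0(x)=b|x-x_\circ|^\kappa$ has norm at most $Cb$ in $\mathcal H_\theta(X)$.

For small $h$, set $\rho=h^{\nu/\kappa}$, so that $h\le\rho/4$. There are at least $c(\rho/h)^d$ disjoint balls in $X$ of radius $h$, with centres $y$ satisfying $\rho/2\le|y-x_\circ|\le\rho$. With $\psi_y=\psi((\cdot-y)/h)$, define
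$$f_y=(1-\psi_y)f_0+\psi_y\,b\big(|\cdot-y|^\kappa-h^\nu\big).$$
Then
$$(f_y-f_0)(y+hv)=bh^\nu\psi(v)\Big(h^{\kappa-\nu}|v|^\kappa-1-\big|(y-x_\circ+hv)/\rho\big|^\kappa\Big).$$
On the support of $\psi$, each derivative of the last term is bounded uniformly in $h$ and $y$. Lemma 1 thus gives $\|f_y\|\le Cb\le R$, for $b$ small. Also,
$$f_y(x)+bh^\nu=(1-\psi_y)\,b\big(|x-x_\circ|^\kappa+\rho^\kappa\big)+\psi_y\,b|x-y|^\kappa\ge2^{-\kappa}b|x-y|^\kappa,$$
with equality at $y$. So $f_y\in\mathcal G_\kappa$ whenever $a\le2^{-\kappa}b$.

Choose $h\asymp n^{-\kappa/(d(\kappa-\nu))}$ so that there are at least $2(n+1)$ balls. When $u$ is run on $f_0$, some fixed ball avoids $x_1,\dots,x_n,x_n^*$ with probability at least $\frac12$. On that event, the run on the corresponding $f_y$ is identical, and has loss at least $bh^\nu$.

*Part 2.* For small $h$, and $0\le t\le\delta h^{\nu-1}$, let
$$g_t(x)=b|x-x_\circ|^2-2bt\,(x-x_\circ)_1\,\psi\big((x-x_\circ)/h\big).$$
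The second term has norm at most $Cb\delta$, and Hessian at most $Cb\delta h^{\nu-2}$. For small fixed $b$ and $\delta$, therefore, $g_t\in\mathcal B_R$ and $bI\le\nabla^2g_t\le3bI$. Its minimizer is $x^*=x_\circ+te_1$, and $g_t\in\mathcal G_2$ whenever $a\le b/2$.

Let $\alpha=2\nu/d$ if $\nu>2$, and $\alpha=4/(4+d)$ if $\nu=2$. We claim that $N(\varepsilon)\ge c\ell^{1/\alpha}$ for small $\varepsilon$, uniformly in $h$ and $t$. For $\nu>2$, this is (8).

For $\nu=2$, take $J/4\le j\le J/2$ and $\rho_j=c\ell^{1/4}h_j$, with $c$ small. The annuli $\rho_j/2<|x-x^*|\le\rho_j$ are disjoint, and lie in the respective sets $S_j$. By (7), each contains at least $c\ell^{d/4}$ points of $X_N$, which proves the claim.

Take $\varepsilon=\exp(-Cn^\alpha)$, with $C$ large enough that $N(\varepsilon)>n$. Functions in the unit ball of $H$ are uniformly Lipschitz. So for $k\le m<n$ and $i\le m$, (4) gives
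$$\varepsilon<\eta_m\le|z_i-z_{m+1}|+C\|k_{x_i}-k_{x_{m+1}}\|\le C|x_i-x_{m+1}|.$$
Set $h=c\varepsilon$, with $c$ small. Up to time $n$, a non-initial point can then enter the ball $B(x_\circ,h)$ only if no earlier point lies there.

Run the strategy on each $g_t$ with the same randomness. These functions agree outside the ball, so the set $X_n\cap B(x_\circ,h)$ is the same for all of them, and has at most $k$ elements.

Among $k+1$ equally spaced values of $t$ spanning $[0,\delta h^{\nu-1}]$, at least one therefore has its minimizer at distance at least $ch^{\nu-1}$ from its design. The $k+1$ losses sum to at least $ch^{2\nu-2}$. Taking expectations gives $L_n(EI(\pi),\mathcal G_2)\ge\exp(-Cn^\alpha)$. ∎

*Proof of Corollary 1.* By the preceding proof, $N(\varepsilon)\le n$ for some $\varepsilon$ with $\ell\asymp n^{2\nu/d}$. The first claim follows from (7), at the level in (8). Any fixed closed ball in $X$ avoiding $x^*$ thus eventually holds at least $cn$ design points, which gives the second. ∎

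### A.3 Estimated Parameters

*Proof of Theorem 4.* By Assumption 1, the transforms $\widehat K_{\hat\theta_n}$ are uniformly comparable to $\widehat K_\theta$. The corresponding norms, and the quantities $s_n$ and $\hat R_n$, are therefore uniformly comparable to those for $\theta$.

Let $f$ be any function, and set $\alpha=\min(\nu,\frac12)$. For large $n$, the pigeonhole principle gives $k\le m<n$ and $i\le m$ with $|x_{m+1}-x_i|\le Cn^{-1/d}$. By the embedding of $H$ in $C^\alpha$,
$$s_m(x_{m+1})\le Cn^{-\alpha/d},\qquad z_m^*-\hat f_m(x_{m+1})\le\hat f_m(x_i)-\hat f_m(x_{m+1})\le C\hat\sigma_mn^{-\alpha/d}.$$
Thus $\eta_m\le C\hat\sigma_mn^{-\alpha/d}$.

We also have $\hat f_m-z_m^*\le2\hat\sigma_m$ everywhere. If $\hat\sigma_m>0$, every positive value $s=s_m(x)$ therefore satisfies $\frac16se^{-4/s^2}\le Cn^{-\alpha/d}$. If $\hat\sigma_m=0$, then $x_{m+1}$ maximizes $s_m$. In either case, using Lemma 2,
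$$\sup_Xs_m\le C(\log n)^{-1/2},\qquad\sup_{x\in X}\operatorname{dist}(x,X_n)\le C(\log n)^{-1/(2\nu)},\tag{13}$$
with $C$ independent of $f$. This proves part 1, and shows that $k'<\infty$.

For $n\ge k'$, we have $0<c\hat R_{k'}(\theta)\le\hat\sigma_n\le C\|f\|$. So (3) holds from time $k'$, and the arguments of Section A.2 prove part 2.

For $f\in\mathcal B_R$ with minimizer $x^*$, the upper bound in part 3 follows from
$$r_n\le r_m\le\eta_m+CRs_m(x^*)\le CR(\log n)^{-1/2}.$$

For the lower bound, we use a function with two plateaus, as in Bull's Theorem 3. Fix a smooth, compactly supported $g\ge0$, equal to 0 on a ball $U_0\subset X$, and to 1 on a ball $U_1\subset X$. By (13), every run on $g$ visits both balls by a fixed time $n_0\ge k$. Thereafter $z_m^*=0$ and $\frac12\le\hat\sigma_m\le C$, so (3) holds uniformly over runs.

Let $n_0\le m<n$. Some point of $U_0$ is at distance at least $cn^{-1/d}$ from $X_m$, so $\eta_m\ge cn^{-\nu/d}$ by Lemmas 2 and 4. If $x_{m+1}\in U_1$, then (6) gives $p_m(x_{m+1})\ge c(\log n)^{-1/2}$. By Lemma 3, with all levels equal,
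$$|X_n\cap U_1|\le C(\log n)^{d/(2\nu)}.$$
The same bound holds for $\delta g$, for any $\delta>0$. Indeed, scaling the data scales $EI_m$, so a run on $\delta g$ is also an admissible run on $g$.

Place twice this many disjoint balls in $U_1$, of radius $h\asymp(\log n)^{-1/(2\nu)}$, and set $\delta=cRh^\nu$. When the strategy is run on $\delta g$, some fixed ball, with centre $y$, is missed with probability at least $\frac12$. For $c$ small, Lemma 1 shows that
$$f=\delta g-2\delta\psi((\cdot-y)/h)$$
lies in $\mathcal B_R$. When the ball is missed, the run on $f$ is identical, and has loss at least $\delta\asymp(\log n)^{-1/2}$. ∎

### A.4 Near-Optimal Rates

*Proof of Theorem 5.* We perturb $f$ locally, as Bachoc et al. (2021) do for Lipschitz functions. Fix $1\le j\le J$, and let $\rho=A\beta_j^{1/\nu}h_j$, for a large constant $A$. If $\rho>1$, then $T_j\le h_j^{-d}\le C\beta_j^{d/\nu}$.

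Otherwise, take a maximal $2\rho$-separated set $Y\subset S_j$, so that $T_j\le C\beta_j^{d/\nu}|Y|$. For $y\in Y$, let
$$g_y=f-3\beta_jh_j^\nu\,\psi((\cdot-y)/\rho).$$
By Lemma 1, $\|g_y\|\le R+CA^{-\nu}\le2R$. Also $g_y(y)\le\min f-2\varepsilon$, so every point of loss at most $\varepsilon$ for $g_y$ lies in the open ball $B(y,\rho)$.

With the same randomness, the runs of $u$ on $f$ and $g_y$ agree until it evaluates or reports a point in that ball. It must therefore do so with probability at least $\frac12$ when run on $f$. The balls are disjoint, so $|Y|/2\le1+\mathbb E_f^uN'$.

In both cases, $T_j\le C\ell^{d/(2\nu)}(1+\mathbb E_f^uN')$. Summing over the $O(\ell)$ levels, the result follows from Theorem 1. ∎

## References

- F. Bachoc, T. Cesari and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*, 2021.
- A. D. Bull. Convergence rates of efficient global optimization algorithms. *J. Mach. Learn. Res.* 12:2879–2904, 2011.
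- N. de Freitas, A. Smola and M. Zoghi. Exponential regret bounds for Gaussian process bandits with deterministic observations. *ICML*, 2012.
- R. DeVore, G. Petrova and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* 37, 2013.
- T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38, 1985.
- P. Hansen, B. Jaumard and S.-H. Lu. On the number of iterations of Piyavskii's global optimization algorithm. *Math. Oper. Res.* 16, 1991.
- S. Iwazaki. Gaussian process upper confidence bound achieves nearly-optimal regret in noise-free Gaussian process bandits. arXiv:2502.19006, 2025.
- D. Jones, M. Schonlau and W. Welch. Efficient global optimization of expensive black-box functions. *J. Global Optim.* 13, 1998.
- Y. Liu. Bounded cumulative regret of GP-UCB at critical Matérn smoothness. arXiv:2612.50813, 2027.
- J. Močkus. On Bayesian methods for seeking the extremum. *IFIP Technical Conference on Optimization Techniques*, 1974.
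- R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NIPS*, 2011.
- V. Nguyen, S. Gupta, S. Rana, C. Li and S. Venkatesh. Regret for expected improvement over the best-observed value and stopping condition. *ACML*, 2017.
- I. Ryzhov. On the convergence rates of expected improvement methods. *Oper. Res.* 64, 2016.
- E. Vazquez and J. Bect. Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *J. Statist. Plann. Inference* 140, 2010.
- E. Vazquez and S. Petit. Preprint, 2026. Theorem 6.3, as reported by Liu (2027).
- J. Wang, H. Wang, N.-Y. Chiang, J. Mueller, T. Hartland and C. Petra. On the cumulative regret of efficient global optimization. arXiv:2603.25311, 2026.
- T. Wenzel, G. Santin and B. Haasdonk. Analysis of target data-dependent greedy kernel algorithms: convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. *Constr. Approx.* 57, 2023.
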